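\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\title{Efficient Almost-Egalitarian Allocation of\\ Additive Goods and Bads: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\maketitle

\begin{abstract}
Indivisible objects are to be divided among agents whose valuations are additive, with values of arbitrary sign.
Jacobovich and Segal-Halevi showed that some fractionally Pareto-optimal allocation gives every agent her value in a fractional egalitarian allocation, up to adding one good or removing one chore. For rational values, it can be found in polynomial time.
We give a short proof of this theorem.
One nonzero term of a determinant appoints a \emph{host} for each object, so that every agent is the host of all the objects she shares, except at most one. Each object is then rounded in favor of its host.
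The proof needs no cycle elimination, no induction, and no welfare weights.
\end{abstract}

\section{Introduction}
A group of agents has to divide a set of indivisible objects. An agent may regard an object as a \emph{good} (positive value), as a \emph{bad} or \emph{chore} (negative value), or as neutral. The agents need not agree: teaching the first-year course is a pleasure for one lecturer and a burden for another. Valuations are additive, so a bundle is worth the sum of the values of its objects.

An allocation is \emph{egalitarian} if it maximizes the value of the worst-off agent. Computing one is NP-hard when the objects must stay whole (a \emph{discrete} allocation), but is a linear program when they may be split (a \emph{fractional} allocation).
\citet{JS23} proved that the fractional optimum can always be met \emph{up to one object}. That is, there is a discrete allocation in which every agent reaches her value in a fractional egalitarian allocation, possibly after one good is added to her bundle or one chore is removed from it. This allocation is also \emph{fractionally Pareto-optimal (fPO)}: even splitting objects cannot help one agent without hurting another. For rational values, it can be computed in polynomial time.

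We prove the same theorem with a shorter argument. The algorithm has three steps.

\begin{enumerate}
\item Compute a fractional allocation that is egalitarian and fPO, as an extreme point of a linear program (Section \ref{sub:fractional}).

\item For each object, appoint one of the agents who hold part of it as its \emph{host}, and call the other holders its \emph{guests}. Expanding a determinant shows that this can be done so that nobody is a guest twice (Section \ref{sub:hosts}).

\item Give each object to its host, unless she regards it as a chore and can pass it to a guest (Section \ref{sub:rounding}). Only guests can lose, so every agent loses on at most one object.
\end{enumerate}

The proofs of \citet{JS23}, and of \citet{AMS20} for proportionality, also start from an efficient fractional allocation. They then make the graph of shared objects acyclic by an argument about cyclic trades, arrange that the holders of each object agree on its sign, and traverse the resulting forest while tracking the agents' losses. Finally, they deduce efficiency from a characterization of fPO by welfare weights.
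We use none of these four ingredients. Beyond elementary linear algebra, we rely only on textbook facts about solving linear programs and finding bipartite matchings. Section \ref{sec:related} gives a fuller comparison and the origins of the ideas that we do use.

As in \citet{JS23}, any fractional allocation can replace the egalitarian one as the benchmark; polynomial time then requires it to be rational and given as input. For example, equal division yields fPO together with proportionality up to one object. Theorem \ref{thm:main} is stated in this generality.

\section{Preliminaries}
Let $A$ be a set of $n\geq 1$ agents and $O$ a set of $m\geq 1$ objects, disjoint from $A$. Agent $i$ values object $o$ at $u_{io}\in\mathbb{R}$; it is a good for her if $u_{io}>0$ and a chore if $u_{io}<0$. We write $U=(u_{io})$. For any matrix $D\in\mathbb{R}^{A\times O}$, put
\[
u_i(D)=\sum_{o\in O}u_{io}\,d_{io}.
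\]

A \emph{fractional allocation} is a nonnegative matrix $Y\in\mathbb{R}^{A\times O}$ in which every column sums to $1$. It is \emph{discrete} if all its entries are $0$ or $1$.
If $y_{io}>0$, we call $i$ a \emph{holder} of $o$ and call the pair $(i,o)$ a \emph{share}. Every object has at least one holder. The set of all shares is denoted by $S(Y)$.

A \emph{rounding} of $Y$ is a discrete allocation $Z$ that gives every object to one of its holders in $Y$. In such a rounding, agent $i$ \emph{loses on} $o$ if $u_{io}z_{io}<u_{io}y_{io}$.

An allocation $W$ \emph{dominates} $Y$ if $u_i(W)\geq u_i(Y)$ for all $i$, with at least one strict inequality. An allocation is \emph{fPO} if no fractional allocation dominates it.

Statements about run time refer to rational inputs written in binary. We use two standard facts.
\begin{itemize}
\item A linear program with a nonempty bounded feasible region has an optimal solution that is an \emph{extreme point}, that is, not the average of two distinct feasible points. For rational data, such a solution can be computed in polynomial time \citep{GLS88}.
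\item A maximum matching in a bipartite graph with $v$ vertices and $e\geq 1$ edges can be found in time $O(ve)$ by augmenting paths.
\end{itemize}

\section{The Algorithm}

\subsection{Finding an extreme fractional allocation}
\label{sub:fractional}
This step uses the two linear programs of \citet{JS23}. The first computes the benchmark, a fractional egalitarian allocation $X$:
\begin{equation}
\tag{*}
\begin{aligned}
\text{maximize}\quad & t\\
\text{subject to}\quad & u_i(X)\geq t \quad\text{for all } i\in A,\\
& X \text{ is a fractional allocation.}
\end{aligned}
\end{equation}
(Adding the constraint $t\geq-\sum_{i,o}|u_{io}|$ makes the region bounded without changing the optimum.)
From here on, $X$ may be any fixed fractional allocation. The second program makes it efficient:
\begin{equation}
\tag{**}
\begin{aligned}
\text{maximize}\quad & \textstyle\sum_{i\in A}u_i(Y)\\
\text{subject to}\quad & u_i(Y)\geq u_i(X) \quad\text{for all } i\in A,\\
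& Y \text{ is a fractional allocation.}
\end{aligned}
\end{equation}
Its feasible region is bounded and contains $X$. Let $Y$ be an optimal extreme point. Then $Y$ is fPO, because an allocation dominating it would be feasible and have a larger objective value.

\subsection{Appointing the hosts}
\label{sub:hosts}
We now select one holder of each object as its \emph{host}. The other holders, if there are any, are the \emph{guests} of that object.

\begin{lemma}
\label{lem:hosts}
If $Y$ is an extreme point of the feasible region of (**), then the hosts can be selected so that every agent is a guest of at most one object.
\end{lemma}

\begin{proof}
Let $M$ be the matrix with a row for each element of $A\cup O$ and a column for each share. Column $(i,o)$ has $u_{io}$ in row $i$, has $1$ in row $o$, and is zero elsewhere.

The columns of $M$ are linearly independent. Indeed, suppose that $Md=0$ with $d\neq 0$, and regard $d$ as a matrix $D\in\mathbb{R}^{A\times O}$ that vanishes outside $S(Y)$. The equation $Md=0$ says that $u_i(D)=0$ for every $i$, and that every column of $D$ sums to $0$. So for small $\epsilon>0$, both $Y+\epsilon D$ and $Y-\epsilon D$ are feasible for (**), and $Y$ is not extreme.

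Hence some $|S(Y)|$ rows of $M$ form a square matrix with a nonzero determinant. In the expansion of this determinant as a sum over permutations, some term is nonzero. That term picks a nonzero entry in each column, all in different rows. In other words, it gives a map
\begin{equation}
\label{eq:phi}
\varphi: S(Y)\to A\cup O \quad\text{that is one-to-one, with}\quad \varphi(i,o)\in\{i,o\}.
\end{equation}

For each object $o$, at most one holder $i$ has $\varphi(i,o)=o$. Make her the host; if there is no such holder, make any holder the host. Now every guest $i$ of an object $o$ has $\varphi(i,o)=i$. Since $\varphi$ is one-to-one, for each agent $i$ this happens for at most one $o$.
\end{proof}

\subsection{Rounding in favor of the hosts}
\label{sub:rounding}
Algorithm \ref{algo:rounding} treats every object separately, so the order of the objects does not matter.

\begin{algorithm}[H]
\SetKwInOut{Input}{Input}
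\SetKwInOut{Output}{Output}
\Input{The values $U$, a fractional allocation $Y$, and a host for each object, such that every agent is a guest of at most one object.}
\Output{A rounding $Z$ of $Y$.}
\ForEach{object $o$}{
\eIf{$o$ is a chore for its host, and $o$ has a guest}{
give $o$ to any one of its guests\;
}{
give $o$ to its host\;
}
}
\caption{Rounding in Favor of the Hosts}
\label{algo:rounding}
\end{algorithm}

\subsubsection{Efficiency}

\begin{theorem}
\label{thm:efficiency}
Every rounding $Z$ of an fPO allocation $Y$ is fPO.
\end{theorem}

\begin{proof}
Suppose that $W$ dominates $Z$, and let $\epsilon$ be the smallest positive entry of $Y$. Since $Z$ gives objects only to their holders, $Y-\epsilon Z$ is nonnegative. So $Y'=Y-\epsilon Z+\epsilon W$ is a fractional allocation. For every $i$,
\[
u_i(Y')-u_i(Y)=\epsilon\,\big(u_i(W)-u_i(Z)\big).
\]
Hence $Y'$ dominates $Y$, a contradiction.
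\end{proof}

\subsubsection{Losing on at most one object}

\begin{theorem}
\label{thm:fairness}
In the output $Z$ of Algorithm \ref{algo:rounding}, every agent $i$ loses on at most one object. If she loses on none, then $u_i(Z)\geq u_i(Y)$. If she loses on $o$, then $o$ is either a good outside her bundle or a chore in her bundle, and
\[
u_i(Z)+|u_{io}|\geq u_i(Y).
\]
\end{theorem}

\begin{proof}
If $i$ is not a holder of $o$, or is its only holder, then $z_{io}=y_{io}$. If she is the host of $o$ and it has a guest, then $z_{io}=1$ when $u_{io}\geq 0$, and $z_{io}=0$ when $u_{io}<0$. In none of these cases does she lose on $o$. So she can lose only as a guest, and hence on at most one object.

Thus the sum
\[
u_i(Y)-u_i(Z)=\sum_{o\in O}u_{io}\,(y_{io}-z_{io})
\]
has at most one positive term. If the term of $o$ is positive, then it is at most $|u_{io}|$, and either $u_{io}>0$ and $z_{io}=0$, or $u_{io}<0$ and $z_{io}=1$.
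\end{proof}

\subsubsection{Run time}
\label{sub:time}
The two linear programs are solved in polynomial time.
No determinant has to be computed, since any map satisfying \eqref{eq:phi} yields suitable hosts. Such a map is a matching that covers $S(Y)$ in the bipartite graph joining each share $(i,o)$ to $i$ and to $o$. We have shown that one exists, so any maximum matching will do. By \eqref{eq:phi} there are at most $m+n$ shares, so the matching is found in time $O((m+n)^2)$. Given the list of shares and the hosts, Algorithm \ref{algo:rounding} takes time $O(m+n)$.

\subsection{Combining the steps}

\begin{theorem}[\citealp{JS23}]
\label{thm:main}
For all additive valuations $U\in\mathbb{R}^{A\times O}$ and every fractional allocation $X$, there is a discrete fPO allocation $Z$ in which every agent $i$ has value at least $u_i(X)$, possibly after adding one good to her bundle or removing one chore from it. In particular,
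\[
u_i(Z)\geq u_i(X)-\max_{o\in O}|u_{io}|\qquad\text{for all } i\in A.
\]
If $U$ and $X$ are rational, then $Z$ can be computed in polynomial time. Given only a rational $U$, a fractional egalitarian $X$ and a corresponding $Z$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Take $Y$ from Section \ref{sub:fractional}, the hosts from Lemma \ref{lem:hosts}, and $Z$ from Algorithm \ref{algo:rounding}. Since $Y$ is fPO and $u_i(Y)\geq u_i(X)$ for all $i$, Theorems \ref{thm:efficiency} and \ref{thm:fairness} give the stated properties. The run time was bounded in Section \ref{sub:time}.
\end{proof}

Every discrete allocation is also a fractional one. So when $X$ solves (*), each $u_i(X)$ is at least the max-min value over discrete allocations, and every agent reaches that value too, up to one object.

\section{Related Work}
\label{sec:related}
\citet{LST90} rounded an extreme point of an assignment program in order to schedule jobs on unrelated machines, which is the case of chores only. They showed that the \emph{consumption graph}, whose vertices are $A\cup O$ and whose edges are the shares, has at most one cycle in each component. They then treated the trees and the cycles separately. \citet{BD05} carried the method over to goods.
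The existence of the map \eqref{eq:phi} is equivalent to this property of the graph, so the structure behind Lemma \ref{lem:hosts} is already in \citet{LST90}. Reading distinct representatives off a nonzero determinant is classical too; see \citet{Edm67}. Here it delivers the structure directly in the form that the rounding needs.

Other rounding methods can start from a point that is not extreme. For chores, \citet{ST93} sort each agent's fractional bundle, cut it into unit slots, use the integrality of the bipartite matching polytope, and bound the loss by comparing consecutive slots. Iterative relaxation \citep{LRS11} treats the same scheduling problem by a sequence of linear programs, with a counting lemma to guarantee progress. In their usual form, these arguments address neither mixed signs nor fPO.

The closest works are \citet{AMS20} and \citet{JS23}.
The former proved that fPO is compatible with proportionality up to one object for mixed signs, extending a result of \citet{BK19} for goods. They obtain an acyclic consumption graph from the cyclic trades of \citet{SS22}, explore it breadth-first, and let each visited agent round her remaining shared objects to her own advantage. The rule of favoring the host is their rule, with the order of exploration taken out. The latter paper replaced the exploration by repeated removal of leaves, analyzed by an inductive invariant, and stated the result for the egalitarian benchmark and for general ones.

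Both papers observe that an optimal extreme point of (**) has an acyclic consumption graph, and both derive this from trades around a cycle. Our proof never needs that fact. Conversely, Algorithm \ref{algo:rounding} applies to every acyclic allocation: root each tree at an agent, and let the host of an object be its parent. An agent can then be a guest only of her own parent. So Theorems \ref{thm:efficiency} and \ref{thm:fairness} also give the efficiency and fairness guarantees of those two rounding procedures, on all of their inputs.

For efficiency, both papers use the theorem of \citet{Var76} that fPO allocations maximize a positively weighted sum of utilities. Our proof of Theorem \ref{thm:efficiency} is instead the standard argument, from multi-objective linear programming, that a face is efficient whenever a point in its relative interior is.

The route through acyclic graphs is still in use; for example, \citet{SWL26} follow it when each object may go only to certain agents. It has computational advantages that we do not claim. The algorithm of \citet{AMS20} is strongly polynomial, and a forest can be rounded in linear time, whereas our bound for appointing the hosts is quadratic.

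The theorem and the individual tools are therefore known. What this note contributes is the proof that combines them: the rounding only requires that nobody be a guest twice, whatever the signs of the values, and linear independence alone provides this.

\end{document}
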